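# Adaptable s–t connection with an arbitrary recovery budget: an exact algorithm for one failure and inapproximability for two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptable robust connection problem (ARCP), one selects as few edges of an undirected graph $G=(V,E)$ as possible so that two vertices $s,t$ are connected and, after any $f$ edges fail, can be reconnected by adding at most $r$ edges. For $f=1$, Adjiashvili and Zenklusen gave an exact algorithm when $r=1$ and a 2-approximation for general $r$. We solve the case $f=1$ exactly, for every $r$, in time $O(|V|^3|E|)$. For every fixed $f\ge2$, with $r$ part of the input, we show that there is no constant-factor approximation unless P = NP, and no $2^{\log^{1-\varepsilon}|V|}$-approximation unless NP has quasi-polynomial time algorithms. When both $f$ and $r$ are part of the input, approximation within $|E|^{1-\varepsilon}$ is NP-hard. When $f$ is part of the input, testing feasibility is coNP-complete for every fixed $r\ge1$.

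*Keywords:* Robust optimization, s–t connectivity, Two-stage optimization, Adaptability, Hardness of approximation

## 1. Introduction

A network can be protected against failures by buying redundant links in advance, or by repairing it once the failures are known. Two-stage models combine these options: a solution is chosen first, and a limited repair is allowed afterwards. Adjiashvili and Zenklusen [3] introduced the following two-stage version of the shortest path problem.

**Adaptable robust connection problem (ARCP):**

*Input:* An undirected graph $G=(V,E)$, distinct vertices $s,t$ and integers $f,r\ge0$.

*Problem:* Minimize $|S|$ over all $S\subseteq E$ that contain an $s$–$t$ path and have the following property. For every $F\subseteq E$ with $|F|\le f$, the graph $G-F$ has an $s$–$t$ path $W$ with $|W\setminus S|\le r$.

Feasible sets are called *$(f,r)$-recoverable*, and OPT denotes their minimum size. We assume that $G$ is connected and has $f+1$ edge-disjoint $s$–$t$ paths, since without such paths nothing is feasible. The cases $f=0$ and $r=0$ are a shortest path problem and a minimum-cost flow problem, respectively.

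For $f=1$, the main results of [3] are an exact algorithm for $r=1$ and a 2-approximation for arbitrary $r$. That paper also shows that ratios below 2, and testing feasibility, are NP-hard when both $f$ and $r$ are part of the input. It leaves open the complexity for fixed $f$, and the complexity of testing feasibility for fixed $r$. To our knowledge these bounds have not been improved.

**Main contribution.** We determine, for every fixed $f$, whether ARCP with $r$ part of the input is polynomial or NP-hard.

- For $f=1$ and arbitrary $r$, an optimal solution can be found in time $O(|V|^3|E|)$ (Theorem 7).
- For every fixed $f\ge2$, with $r$ part of the input, there is no constant-factor approximation unless P = NP. There is also no $2^{\log^{1-\varepsilon}|V|}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ (Theorem 10).

We add two shorter results for variable $f$. Testing feasibility is coNP-complete for every fixed $r\ge1$ (Theorem 11). If $r$ is variable too, the inapproximability factor 2 of [3] rises to $|E|^{1-\varepsilon}$ (Theorem 12).

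The approximation algorithm of [3] splits a solution at single vertices, so an edge shared by two recovery cycles may be paid for twice. We split at *pairs* of vertices, namely the ends of the shared paths. The difficulty is that pieces optimized separately may overlap in a way that destroys feasibility. We show that one local disjointness condition prevents this, and that some optimal solution satisfies the condition with respect to paths fixed in advance.

Section 2 discusses earlier work. Section 3 contains the algorithm, Section 4 the hardness results, and Section 5 some open questions.

## 2. Related work

ARCP belongs to the framework of recoverable robustness of Liebchen et al. [12]. Büsing [6] studied shortest paths in that framework under uncertain costs. Hommelsheim et al. [10] consider a model in which, as here, elements fail and the surviving solution may only be augmented, but they treat downward-closed maximization problems. In the fault-tolerant path problem of Adjiashvili [1] (see also [2]), only some edges can fail and there is no second stage.

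We use three ideas from [3]. The existence of a connected optimum is Lemma 20 there, and we give a short direct proof. Our uncrossing of ears is a variant of Lemma 19 there. The choice between a shortest path and a shortest pair of disjoint paths extends Lemma 13 there. This choice avoids the minimum reduced-cost cycle problem of [3]. For large $r$, that problem amounts to minimizing the shorter of two disjoint paths, which Guo and Shen [9] proved NP-hard in edge-weighted undirected graphs.

Shortest paths in a graph of vertex tuples were used for network design by Feldman and Ruhl [8], and for fault-tolerant paths in acyclic digraphs in [1].

Our reduction for $f\ge2$ starts from the Min-Rep problem of Kortsarz [11]. It attaches paths of graded lengths to a long path, so that a failure selects one of them. This device is familiar from lower bounds for fault-tolerant distance preservers; see Bodwin et al. [5]. In ARCP all scenarios share the same threshold $r$, and we add a second graded family of paths so that no single scenario dominates the others.

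## 3. Single edge failure

### 3.1. The feasible set

In this section $f=1$ and $r\ge1$, and *feasible* means $(1,r)$-recoverable. We write $[m]=\{1,\dots,m\}$, and $V(S)$ for the set of vertices touched by an edge set $S$. We call $S$ *connected* if the graph $(V(S),S)$ is connected. A path may consist of a single vertex. In set operations and cardinalities, a path stands for its edge set.

A *pair* is a multiset $U=\{u,v\}$ of two vertices, so $u=v$ is allowed. A *link* from $\{u,v\}$ to $\{u',v'\}$ consists of two edge-disjoint paths, one starting at $u$ and one at $v$, whose last vertices form the pair $\{u',v'\}$.

**Definition 1.** A *ladder* for a connected set $S\subseteq E$ consists of pairs $U_0=\{s,s\},U_1,\dots,U_m=\{t,t\}$ of vertices of $V(S)$ and, for each $i\in[m]$, a link $(T_i,B_i)$ from $U_{i-1}$ to $U_i$ with $|T_i\setminus S|\le r$ and $|B_i\setminus S|\le r$.

Different links of a ladder may overlap. The next lemma gives a local and a global condition under which this is harmless.

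**Lemma 2.** *A connected set $S$ is feasible if it has a ladder satisfying one of the following conditions.*

(a) *For each $i\in[m]$, the members of $U_{i-1}$ are joined by a path in $S$ that has no edge in $T_i\cup B_i$.*

(b) *The paths $T_i,B_i$ can be concatenated into two $s$–$t$ walks with no common edge, each taking one path from every link.*

*Proof.* The set $S$ connects $s$ and $t$. Let $e$ be the failing edge. We may assume that $e$ separates $s$ from $t$ in $S$. Then $(V(S),S-e)$ has two components, with vertex sets $V_s\ni s$ and $V_t\ni t$. It suffices to find a path among the $T_i,B_i$ that avoids $e$ and leads from $V_s$ to $V_t$. Suppose there is none.

Under (b), one of the two walks avoids $e$. Each of its constituent paths that starts in $V_s$ also ends in $V_s$. Hence $t\in V_s$, a contradiction.

Under (a), we show by induction that every $U_i$ has a member in $V_s$, which gives the same contradiction. This holds for $U_0$. If both members of $U_{i-1}$ are in $V_s$, then one of $T_i,B_i$ avoids $e$ and therefore ends in $V_s$. If exactly one member is in $V_s$, then the path in (a) contains $e$. So both $T_i$ and $B_i$ avoid $e$, and the one starting in $V_s$ ends in $V_s$. □

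### 3.2. The structure of optimal solutions

**Lemma 3** ([3, Lemma 20]). *Some optimal solution is connected.*

*Proof.* Choose an optimal $S$ whose component $K_0$ containing $s$ and $t$ has as many edges as possible, and suppose that $S\ne K_0$. Let $Q$ be a shortest path in $G$ from $V(K_0)$ to $V(S)\setminus V(K_0)$. Say that it has $d\ge1$ edges, starts at $z$, and ends in the component $K$ of $S$. No inner vertex of $Q$ is in $V(S)$, so no edge of $Q$ is in $S$.

Obtain $S'$ from $S$ by adding the first edge of $Q$ and deleting any edge $g$ of $K$. Then $|S'|=|S|$ and the component of $s$ has grown. We reach a contradiction by showing that $S'$ is feasible.

Since $K_0\subseteq S'$, we need only consider the failure of an edge $e$ that separates $s$ from $t$ in $K_0$. By symmetry, assume that $z$ is on the side of $s$. Let $W$ be an $s$–$t$ path in $G-e$ with $|W\setminus S|\le r$. If $g\notin W$, then $|W\setminus S'|\le r$.

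Otherwise, let $x$ be the last vertex of $W$ in $V(K)$. The part of $W$ up to $x$ contains a subpath from $V(K_0)$ to $V(S)\setminus V(K_0)$ with no inner vertex in $V(S)$. This subpath has at least $d$ edges, all outside $S$. Thus the part of $W$ after $x$ has at most $r-d$ edges outside $S$, and it avoids $g$.

Now walk from $s$ to $z$ in $K_0-e$, along $Q$, inside $K$ to $x$, and along $W$ to $t$. This walk avoids $e$ and has at most $(d-1)+1+(r-d)=r$ edges outside $S'$. □

We next fix a rule for breaking ties. Number the edges of $G$, and give the $j$th edge the weight $2^{|E|}+2^{j-1}$. Let $c(S)$ be the total weight of $S$. Distinct sets have distinct weights, and $|S|<|S'|$ implies $c(S)<c(S')$. The *rung* $R(U)$ of a pair $U$ is the unique path of minimum weight between its members.

Let $S^*$ be the connected feasible set of minimum weight. By Lemma 3, $|S^*|=\mathrm{OPT}$. Moreover, $S^*$ is a tree. Indeed, if $g$ were an edge of a cycle $C\subseteq S^*$, then $S^*-g$ would be connected and feasible. A failure on $C-g$ is repaired by adding $g$, and after any other failure $S^*-g$ has the same components as $S^*$.

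Let $P=(p_0,\dots,p_k)$ be the $s$–$t$ path in $S^*$. A vertex of $V(S^*)$ has *position* $j$ if $p_j$ is the vertex of $P$ nearest to it in the tree. An *ear* is a path with at most $r$ edges, none of them in $S^*$, whose ends are vertices of $V(S^*)$ with distinct positions, and whose inner vertices lie outside $V(S^*)$. If the positions of its ends are $a<b$, the ear has *interval* $[a,b]$ and *covers* the edges of $P$ between $p_a$ and $p_b$.

**Lemma 4.** *There are ears $Q_1,\dots,Q_m$, with intervals $[a_i,b_i]$, that have the following properties.*

1. *$a_1=0$, $b_m=k$, and $b_{i-1}<a_{i+1}\le b_i$ for all $i\in[m]$, where $b_0:=0$ and $a_{m+1}:=k$.*
2. *If $Q_i$ and $Q_j$ share an edge and $i<j$, then $j=i+1$ and $a_{i+1}=b_i$.*

*Proof.* Let $e\in P$, and take an $s$–$t$ path in $G-e$ with at most $r$ edges outside $S^*$. It has a subpath joining the two components of $(V(S^*),S^*-e)$ with no inner vertex in $V(S^*)$. This subpath is an ear covering $e$.

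Among all families of ears that cover $P$, take one with the fewest members and, subject to this, with $\sum_i(b_i-a_i)$ minimum. No interval contains another, so we can number the ears so that both $a_i$ and $b_i$ increase strictly. Covering gives $a_1=0$, $b_m=k$ and $a_{i+1}\le b_i$. If $a_{i+1}\le b_{i-1}$ for some $1<i<m$, then $Q_i$ is redundant. This proves (1).

Let $x_i$ and $y_i$ be the ends of $Q_i$ with positions $a_i$ and $b_i$. Suppose that $Q_i$ and $Q_j$ share an edge, where $i<j$. The two ears are different, so this edge has an end $w\notin V(S^*)$. Let $\beta$ be the length of $Q_i$ between $w$ and $y_i$, and let $\alpha$ be the length of $Q_j$ between $x_j$ and $w$.

If $\beta\le\alpha$, consider the walk from $y_i$ to $w$ along $Q_i$ and on to $y_j$ along $Q_j$. It has at most $|Q_j|$ edges, so it contains an ear with interval $[b_i,b_j]$. This ear can replace $Q_{i+1},\dots,Q_j$.

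If $\alpha<\beta$, consider the walk from $x_i$ to $w$ along $Q_i$ and on to $x_j$ along $Q_j$. It has at most $|Q_i|$ edges, so it contains an ear with interval $[a_i,a_j]$. This ear can replace $Q_i,\dots,Q_{j-1}$.

In either case, minimality of $m$ gives $j=i+1$. The replacement then decreases the total length of the intervals by $b_i-a_{i+1}$, so this number is zero. □

We can now prove the main structural statement. Its proof uses the global condition of Lemma 2 to obtain a ladder that satisfies the local condition with the prescribed rungs.

**Lemma 5.** *The tree $S^*$ has a ladder with the following properties.*

1. *For each $i\in[m]$, we have $B_i\subseteq S^*$, and $T_i\cup B_i$ has no edge in $R(U_{i-1})$.*
2. *The $2m$ sets $R(U_i)$ and $(T_i\cup B_i)\cap S^*$, $i\in[m]$, are pairwise disjoint subsets of $S^*$.*

*Proof.* Take the ears of Lemma 4, with ends $x_i,y_i$ as above. Let $L_i$ be the path from $x_i$ to $y_i$ in $S^*$. It runs from $x_i$ to $p_{a_i}$, along $P$ to $p_{b_i}$, and from there to $y_i$. Positions along $L_i$ do not decrease and lie in $[a_i,b_i]$. By Lemma 4(1), the paths $L_i$ and $L_j$ are vertex-disjoint when $|i-j|\ge2$.

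For $1\le i<m$, let $R_i$ be the common subpath of $L_i$ and $L_{i+1}$. There are two cases.

- *Overlap*, $a_{i+1}<b_i$. Then $R_i$ is the part of $P$ between $p_{a_{i+1}}$ and $p_{b_i}$.
- *Contact*, $a_{i+1}=b_i$. Then $R_i$ is the common initial part of the tree paths from $p_{b_i}$ to $y_i$ and to $x_{i+1}$. It may be a single vertex.

Let $R_0$ and $R_m$ be the one-vertex paths at $s$ and $t$, and let $U_i$ be the pair of ends of $R_i$.

Positions on $R_{i-1}$ are at most $b_{i-1}$, while those on $R_i$ are at least $a_{i+1}>b_{i-1}$. So $R_{i-1}$ and $R_i$ are vertex-disjoint subpaths of $L_i$, occurring in this order. Deleting their edges and inner vertices from the cycle $L_i\cup Q_i$ leaves a link from $U_{i-1}$ to $U_i$. One of its paths, $B_i$, is the part of $L_i$ between $R_{i-1}$ and $R_i$. The other, $T_i$, satisfies $T_i\setminus S^*=Q_i$.

This is a ladder for $S^*$. An edge that lies in two of the paths $L_i$ belongs to exactly one $R_i$. Hence (1) and (2) hold with $R_i$ in place of $R(U_i)$. It remains to show that $R_i=R(U_i)$ for $1\le i<m$.

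We first check condition (b) of Lemma 2. At an overlap, $T_i$ ends at $p_{b_i}$, where $B_{i+1}$ starts, and $B_i$ ends at $p_{a_{i+1}}$, where $T_{i+1}$ starts. At a contact, $B_i$ and $B_{i+1}$ meet at $p_{b_i}$, and $T_i$ and $T_{i+1}$ meet at the other end of $R_i$. Concatenate the paths accordingly into two $s$–$t$ walks. An edge of $S^*$ lies in at most one of the paths $T_i,B_i$. By Lemma 4(2), an edge outside $S^*$ can be shared only by paths $T_i$ and $T_{i+1}$ at a contact, and these belong to the same walk. Thus the two walks have no common edge.

Now fix $i$ and put
$$S'=\Big(\bigcup_{j\in[m]}L_j\setminus R_i\Big)\cup R(U_i).$$
This set consists of a path between the members of each $U_j$, the paths $B_j$, and the two end segments of each $T_j$ outside $Q_j$. It is therefore connected. The same pairs and links form a ladder for $S'$, so $S'$ is feasible by Lemma 2(b). Consequently
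$$c(S^*)\le c(S')\le c(S^*)-c(R_i)+c(R(U_i)).$$
Hence $c(R_i)\le c(R(U_i))$, and $R_i=R(U_i)$ by uniqueness. □

### 3.3. An exact efficient algorithm for variable r

For pairs $U$ and $U'$, let $d(U,U')$ be the minimum length of a path in $G$ from a member of $U$ to a member of $U'$. Let $\sigma(U,U')$ be the minimum of $|T|+|B|$ over all links $(T,B)$ from $U$ to $U'$ that use no edge of $R(U)$, or $\infty$ if there is none. Define
$$\lambda(U,U')=\max\{d(U,U'),\ \sigma(U,U')-r\}.$$

**Lemma 6.** *Let $(T,B)$ be a link attaining $\sigma(U,U')$. In linear time one can find a connected subgraph $Z(U,U')$ with at most $\lambda(U,U')$ edges that meets both $U$ and $U'$ and contains all but at most $r$ edges of each of $T$ and $B$.*

*Proof.* Assume that $|T|\ge|B|$. If $|T|\le r$, take a shortest path from $U$ to $U'$. If $|T|>r$, take $B$ together with the first $|T|-r$ edges of $T$, which gives $\sigma(U,U')-r$ edges.

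In the second case the two pieces start at the two members of $U$ and need not meet each other. So "connected" in the statement must be read with these two members identified. That is, $Z(U,U')\cup R(U)$ is connected, and this is the only form in which we use it. □

**Algorithm $(1,r)$-ARCP:**

1. Compute $R(U)$ and $\lambda(U,U')$ for all pairs $U,U'$.
2. Form the digraph whose nodes are the pairs, with an arc $(U,U')$ of length $\lambda(U,U')+|R(U')|$ whenever this number is finite.
3. Find a shortest path $U_0,\dots,U_m$ from $\{s,s\}$ to $\{t,t\}$ in this digraph.
4. Return $S=\bigcup_{i\in[m]}\big(Z(U_{i-1},U_i)\cup R(U_i)\big)$.

**Theorem 7.** *For $f=1$ and arbitrary $r$, ARCP can be solved exactly in time $O(|V|^3|E|)$.*

*Proof.* For $r=0$, compute a minimum-cost flow of value two. For $r\ge1$, we use the algorithm above.

*Cost.* Consider the ladder of Lemma 5. By property (1),
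$$d(U_{i-1},U_i)\le|B_i|\le|(T_i\cup B_i)\cap S^*|$$
and
$$\sigma(U_{i-1},U_i)-r\le|T_i|+|B_i|-r\le|(T_i\cup B_i)\cap S^*|.$$
By property (2), the pairs of this ladder form a walk of length at most $|S^*|$ in the digraph. So the path in Step 3 exists, and Lemma 6 gives $|S|\le\mathrm{OPT}$.

*Feasibility.* Now let $U_0,\dots,U_m$ be the path found in Step 3. The set $S$ contains every rung $R(U_i)$. By Lemma 6, each $Z(U_{i-1},U_i)\cup R(U_{i-1})$ is connected and meets $U_i$. Hence $S$ is connected, and the links attaining $\sigma(U_{i-1},U_i)$ form a ladder for $S$. The $i$th link avoids $R(U_{i-1})$, so $S$ is feasible by Lemma 2(a).

*Running time.* All rungs are found by breadth-first search from every vertex. A tie is resolved in time $O(|V|)$ by comparing sorted edge lists, so this takes $O(|V|^2|E|)$ time in total. It also provides the distances $d$.

To compute $\sigma$, fix a pair $U$ and a vertex $u'$. Replace each edge outside $R(U)$ by two opposite arcs of capacity and cost one. Add a source with an arc of capacity one and cost zero to each of the two members of $U$. Then $\sigma(U,\{u',v'\})$ is the minimum cost of sending one unit to $u'$ and one to $v'$, because an optimal flow never uses two opposite arcs.

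We apply the successive shortest path method (see [14]). Send one unit along a shortest path to $u'$, and compute all distances from the source in the residual network. This gives $\sigma(U,\{u',v'\})$ for every $v'$ at once. With the original distances from the source as potentials, the reduced costs on the reachable part lie in $\{0,1,2\}$. The computation therefore takes $O(|E|)$ time using buckets.

There are $O(|V|^3)$ choices of $U$ and $u'$, so Step 1 takes $O(|V|^3|E|)$ time. Steps 2 and 3 take $O(|V|^4)$ time, and Step 4 takes $O(|V|^2|E|)$ time. Since $G$ is connected, the bound follows. □

## 4. Complexity of ARCP

### 4.1. A fixed number of failures

An instance of *Min-Rep* is a bipartite graph $H$ whose left and right sides are each partitioned into groups. Its vertices are called *labels*. A left group and a right group form a *superedge* if $H$ has an edge between them. A *cover* is a set of labels that contains, for every superedge, both ends of some edge between its two groups. The task is to find a smallest cover.

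Let $N$ be the number of labels. For every fixed $\varepsilon\in(0,1)$, Min-Rep has no polynomial-time $2^{\log^{1-\varepsilon}N}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ [11]. It is also NP-hard to approximate within any constant factor (see, e.g., [13]).

Fix $f\ge2$, and let $(X_1,Y_1),\dots,(X_q,Y_q)$ be the superedges, where $q\ge1$. Set
$$K=2q,\qquad M=KN,\qquad r=(8q+1)M.$$
A *segment of height $h$* is a path with $hM$ edges whose inner vertices are new. The graph $G$ consists of the following parts.

- The *spine* is a path $s=p_0,p_1,\dots,p_{2q}=t$. For $i\in[q]$, write $e_i=p_{i-1}p_i$ and $g_i=p_{q+i-1}p_{q+i}$.
- Every spine edge has a *bypass*, which is a segment joining its two ends. The bypass of $e_i$ has height $4q+1+i$, and that of $g_i$ has height $4q+1-i$.
- Every label $a$ has its own *label path*, with $K$ edges and with ends $a^-$ and $a^+$.
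- Every $i\in[q]$ has the following *segments of index $i$*:
  - an *entry* of height $4q-i$ from $p_{i-1}$ to $a^-$, for each $a\in X_i$;
  - a *crossing* of height $1$ from $a^+$ to $b^-$, for each edge $ab$ of $H$ with $a\in X_i$ and $b\in Y_i$;
  - an *exit* of height $4q+i$ from $b^+$ to $p_{q+i}$, for each $b\in Y_i$.
- There are $f-2$ internally disjoint *extra* $s$–$t$ paths, with two edges each.

This graph is simple and has polynomial size. For an edge $ab$ of $H$ between $X_i$ and $Y_i$, the *$i$-route through $ab$* is the path
$$p_{i-1}\to a^-\to a^+\to b^-\to b^+\to p_{q+i}.$$
It consists of two label paths and three segments of index $i$, and these segments have exactly $r$ edges in total. The bypasses are chosen so that the failure of $e_i$ and $g_i$ forces the use of an $i$-route.

**Lemma 8.** *If $C$ is a cover, then the spine and the label paths of $C$ form an $(f,r)$-recoverable set $S$ of size $K(|C|+1)$.*

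*Proof.* For each $i$, choose an $i$-route through an edge with both ends in $C$, and extend it along the spine to an $s$–$t$ path $W_i$. Then $|W_i\setminus S|=r$. The path $W_i$ avoids all bypasses, as well as $e_i,\dots,e_q$ and $g_1,\dots,g_i$.

If an extra path survives the failures, we use it. Otherwise at most two edges fail outside the extra paths. If neither is a spine edge, the spine survives.

Suppose that exactly one spine edge fails, namely $e_i$ or $g_i$. If its bypass is intact, we use the bypass, whose height is at most $5q+1$. Otherwise the second failure lies on the bypass, and $W_i$ survives.

Suppose that two spine edges fail. The path $W_i$ handles $\{e_i,e_j\}$ for $i<j$, $\{g_j,g_i\}$ for $j<i$, and $\{e_i,g_j\}$ for $j\le i$. The remaining case is $\{e_i,g_j\}$ with $j>i$. Here we use both bypasses, whose total height is $8q+2+i-j\le8q+1$. □

**Lemma 9.** *From any $(f,r)$-recoverable set $S$, one can compute in polynomial time a cover of size at most $4|S|/K$.*

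*Proof.* If $|S|\ge M$, take all $N=M/K$ labels. So assume that $|S|<M$.

Fix $i\in[q]$. Let $F$ consist of $e_i$, $g_i$ and one edge of each extra path. Let $W$ be an $s$–$t$ path in $G-F$ with $|W\setminus S|\le r$. It traverses completely every segment that it enters. Since $|W|<r+M$, the segments on $W$ have total height at most $8q+1$. We claim that $W$ contains an $i$-route.

The failures divide the spine vertices into
$$V_1=\{p_0,\dots,p_{i-1}\},\quad V_2=\{p_i,\dots,p_{q+i-1}\},\quad V_3=\{p_{q+i},\dots,p_{2q}\}.$$
Cut $W$ into pieces at its spine vertices. A piece that is neither a spine edge nor a bypass begins and ends with two different entries or exits, so its height is at least $6q\ge5q+1$. Hence every piece between $V_1$ and $V_2$ has height at least $4q+1+i$, and every piece between $V_2$ and $V_3$ has height at least $4q+1-i$. These bounds sum to $8q+2$, so $W$ cannot have pieces of both kinds. It therefore has a piece between $V_1$ and $V_3$.

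This piece meets $V_1$ through an entry of some index $i'\le i$, meets $V_3$ through an exit of some index $j'\ge i$, and contains a crossing. These three segments already have height $8q+1+j'-i'$. Hence $i'=j'=i$, and the piece contains no further segment. It is an $i$-route, as claimed. Say that it passes through $a_ib_i$.

Let $z_i$ be the number of edges of $S$ on segments of index $i$, and let $y_a\le K$ be the number on the label path of $a$. The route has $r+2K$ edges, and at most $r$ of them are outside $S$. Thus
$$z_i+y_{a_i}+y_{b_i}\ge2K.$$
In particular, if $z_i<K/2$, then both $y_{a_i}$ and $y_{b_i}$ exceed $K/2$.

Take all labels $a$ with $y_a\ge K/2$, and add $a_i$ and $b_i$ for every $i$ with $z_i\ge K/2$. This is a cover, and its size is at most
$$\frac2K\sum_a y_a+\frac4K\sum_i z_i\le\frac{4|S|}K.\qquad\square$$

**Theorem 10.** *Fix $f\ge2$, and let $r$ be part of the input. Then ARCP has no polynomial-time constant-factor approximation unless P = NP. For every fixed $\varepsilon\in(0,1)$, it has no polynomial-time $2^{\log^{1-\varepsilon}|V|}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

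*Proof.* Let $\tau\ge1$ be the minimum size of a cover. Lemma 8 gives $\mathrm{OPT}\le2K\tau$. By Lemma 9, an $\alpha$-approximate solution of ARCP yields a cover of size at most $8\alpha\tau$. This proves the first statement.

Since $|V|$ is polynomial in $N$, we have $8\cdot2^{\log^{1-\varepsilon}|V|}\le2^{\log^{1-\varepsilon/2}N}$ for large $N$. The second statement follows. □

### 4.2. A variable number of failures

For $r=0$, feasibility of a given set is tested by a minimum cut computation. For variable $f$, a single recovery edge already makes this test hard.

**Theorem 11.** *Fix $r\ge1$, and let $f$ be part of the input. Deciding whether a given set $S$ is $(f,r)$-recoverable is coNP-complete.*

*Proof.* A failure set that cannot be repaired is verified by a shortest path computation, so the problem is in coNP.

Dahlhaus et al. [7] proved that it is NP-complete to decide whether three given vertices $s,x,t$ of a graph $H$ can be pairwise separated by deleting at most $k$ edges. We may assume that $H$ is connected and that $k\le|E(H)|$. Put $f=k$. Obtain $G$ from $H$ by adding $k+1$ paths from $s$ to $x$ and $k+1$ paths from $x$ to $t$, each with $r+1$ edges and new inner vertices. Let $S$ consist of $E(H)$ and one edge of each new path.

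Suppose that $F\subseteq E(H)$ separates the three vertices and $|F|\le k$. Every $s$–$t$ path in $G-F$ then traverses a new path of each kind, so it has at least $2r>r$ edges outside $S$. Thus $S$ is not feasible.

Suppose that there is no such set. After any $k$ failures, two of $s,x,t$ remain connected in $H$, and a new path of each kind is intact. At most one of these paths is needed to join $s$ to $t$, so $S$ is feasible. □

The last result follows by subdividing edges in the reduction of [3, Theorem 21].

**Theorem 12.** *Let $f$ and $r$ be part of the input. For every fixed $\varepsilon\in(0,1)$, ARCP has no polynomial-time $|E|^{1-\varepsilon}$-approximation unless P = NP.*

*Proof.* It is NP-hard to decide whether deleting at most $k$ edges of an unweighted undirected graph $H$ can make the $s$–$t$ distance exceed $D$ [4]. We may assume that $k\le|E(H)|$ and $1\le D\le|V(H)|$. Put
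$$N=|E(H)|+(k+1)(D+1)+1,\qquad K=N^{\lceil1/\varepsilon\rceil}.$$
Replace every edge of $H$ by a path with $K$ edges. Add the edge $st$, and add $k+1$ new internally disjoint $s$–$t$ paths with $K(D+1)$ edges each. Set $f=k+1$ and $r=KD$. The instance has a feasible solution, and $|E|\le KN$.

If no $k$ deletions make the distance in $H$ exceed $D$, then $\{st\}$ is feasible and $\mathrm{OPT}=1$. Otherwise, the failure of $st$ and at most $k$ further edges leaves only $s$–$t$ paths with at least $r+K$ edges, so $\mathrm{OPT}\ge K$. Since $|E|^{1-\varepsilon}\le(KN)^{1-\varepsilon}<K$, the approximation would distinguish the two cases. □

## 5. Conclusions

When the recovery budget is part of the input, ARCP is solvable in polynomial time for one failure. For any fixed larger number of failures it is, up to a constant factor, at least as hard to approximate as Min-Rep. The following questions are not answered here.

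- What is the complexity of ARCP when $f\ge2$ and $r\ge1$ are both fixed? The reduction of Section 4.1 needs a growing budget.
- Can Theorem 7 be extended to arbitrary first-stage edge costs? Lemmas 3 and 6 use the fact that all edges cost the same.
- Does the case $f=1$ remain polynomial in the variant, proposed in [3], where $S$ need not connect $s$ and $t$?
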